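# Beyond Collisions: The Complexity of Quotient Entropy in Verifier-Guided Model Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifier-guided repair seeks diverse mechanisms, and its natural exploration bonus is the entropy of the canonical repair cores that a policy produces. Existing methods replace this *quotient entropy* with collision or kernel statistics. We determine what it costs to estimate the entropy itself. Suppose a factorized policy proposes $\mu$ edits on average and cores have at most $k$ edits, and put $\Lambda=(e\mu/k)^k$. With $\Lambda^\alpha$ canonicalizations, $0<\alpha<1$, the optimal worst-case error is asymptotically $\frac{1-\alpha}{2}\log\Lambda$. The optimum is attained by replanting each sampled core in fresh proposals, which also gives an unbiased gradient of the quotient objective. When edits cannot compensate for one another, as in gap filling, a closed-form score is accurate to one nat per core edit, and $e^{k+o(k)}$ replays per rollout close the gap. This score is nearly optimal: polynomially many queries improve its worst-case error by at most a polylogarithmic factor. Even when the metabolic network is given explicitly, error $k^{1-\varepsilon}$ is as hard as non-interactive statistical zero knowledge. The last two results follow from showing that greedy deletion can evaluate any circuit while hiding its input.

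## 1 Introduction

Gong et al. (2026) repair genome-scale metabolic models with a policy that samples reaction edits independently. A verifier strips each proposal down to a canonical core. Exploration is meant to increase the entropy $H(q)$ of the resulting core distribution. They show that this objective removes the preference of action entropy for mechanisms with many redundant representations.

Their algorithm does not optimize $H(q)$, however. A core probability is a sum over exponentially many proposals, and a group of rollouts contains no repeated core once the entropy is large. They substitute a kernelized Rényi entropy, which is at most the reciprocal of the bandwidth, or 4 nats at their setting. General entropy estimators offer little help: with $n$ edits and cores of size $k$, they can need nearly $\binom nk$ samples. The basic question is therefore open: *How much interaction with the verifier does it take to measure, and hence optimize, the quotient entropy itself?*

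The starting point is that the probability of *proposing* the edits of a core is known exactly. Only the probability that the core then *survives canonicalization* has to be estimated. We bound this second factor independently of $n$, estimate it by replay, and prove lower bounds against all other methods.

| Verifier | Error of the closed form | Replays per rollout that remove it | Lower bound on the error of any method |
|---|---|---|---|
| Arbitrary | at most $\log\Lambda$ | at most $\Lambda$ on average | $(\frac{1-\alpha}{2}-o(1))\log\Lambda$ with $\Lambda^\alpha$ queries |
| Non-compensating | at most $k$ | $e^{k+o(k)}$ | $k/(\log T)^{O(1)}$ with $T$ queries |

The paper makes three contributions.

- **Quotient entropy without collisions.** We give a sharp closed-form approximation and an unbiased estimator of the entropy and its policy gradient (Section 4).
- **The exact query–accuracy trade-off.** For repair by additions and removals, we find the minimax error, including its leading constant (Theorem 5.1).
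- **Hardness for gap filling.** The closed form is nearly optimal even with additions only and one phenotype. This holds unconditionally for query algorithms, and the explicit problem is NISZK-complete (Theorems 5.2 and 5.3).

## 2 Background and Related Work

**Entropy estimation.** Estimating entropy to constant error from samples on $N$ symbols takes $\Theta(N/\log N)$ samples (Valiant and Valiant, 2011; Wu and Yang, 2016). Batu et al. (2005) and Valiant (2011) treat coarse approximation, and our Lemma B.4 is a version of their lower bounds. Inverse binomial sampling estimates a log-probability without bias (DeGroot, 1959; van Opheusden et al., 2020). Applied directly to $q$, its mean cost is the number of cores in the support. We apply it only to the survival probability. Baram et al. (2021) study action redundancy in reinforcement learning without a canonicalizer.

**Deletion and stable compression.** The canonicalizer is a deletion filter (Chinneck and Dravnieks, 1991). Without compensation it is a stable compression map (Bousquet et al., 2020). Sharp bounds are known for the probability that one new sample changes such a map (Campi and Garatti, 2023; Paccagnan and Tirlea, 2026). Our tail bound compares sampling rates much as those proofs compare sample sizes. The closest antecedent of Theorem 4.1 is Lovett, Wu and Zhang (2020): under the uniform measure, $2^{O(k)}$ rules account for most of the mass of a width-$k$ decision list. Our sharp form for arbitrary product measures uses two classical tools, Han's inequality (Han, 1978) and a power inequality for monotone events (Grimmett, 1999, Chapter 2).

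**Computational hardness.** Approximating the output entropy of a circuit is complete for NISZK, the class of problems with non-interactive statistical zero-knowledge proofs (Goldreich et al., 1999). Dvir et al. (2011) prove hardness for low-degree polynomial maps. A stable map is restricted in a different way: it reveals every present edit that affects its output. We overcome this with key agreement in the spirit of Alpern and Schneider (1983) and Kilian (1991). The unconditional bound also uses the hidden-period idea of Simon (1997).

## 3 Preliminaries and Problem Formulation

**Policy and canonicalizer.** We use the model of Gong et al. The edits are $1,\dots,n$, with additions listed before removals. A proposal $E\sim\pi$ contains edit $i$ independently with probability $p_i\in(0,1]$, where $\sum_i p_i\le\mu$. The verifier returns a phenotype vector $\sigma(E)$, for example by flux balance analysis (FBA).

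Starting from $E$, the canonicalizer repeatedly deletes the least edit whose deletion preserves $\sigma$. When no such edit remains, it returns the core $m=\kappa(E)$. We write $q$ for the law of $m$ and $\bar k=\mathbb E|m|$. Logarithms are natural, and $h_2$ is the binary entropy function.

**Compensation.** A verifier is *non-compensating* if
$$C\subseteq F\subseteq E,\quad \sigma(C)=\sigma(E)\quad\Longrightarrow\quad\sigma(F)=\sigma(E).$$
This holds whenever each coordinate of $\sigma$ is increasing or decreasing in the edit set. Adding a reaction that may carry zero flux cannot lower optimal growth. Hence addition-only and removal-only repair are non-compensating, for any mixture of positive and negative phenotypes. Bidirectional repair need not be.

**Estimation problem.** An algorithm knows $p$. In one *query* it chooses any set $E$ and receives $\sigma(E)$ and $\kappa(E)$, so a rollout costs one query.

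For $1\le k\le\mu\le n$, consider the instances with at most $n$ edits, $\sum_i p_i\le\mu$, and $|m|\le k$ almost surely. Let $\mathcal E(n,k,\mu,T)$ be the infimum of the errors within which an adaptive randomized $T$-query algorithm can estimate $H(q)$, with probability at least $2/3$ on every such instance. Define $\mathcal E^{\mathrm{nc}}$ in the same way for non-compensating verifiers.

## 4 Methodology

### 4.1 A Closed Form from Core Surprisal

**A core probability has one known factor.** Put $p^m=\prod_{i\in m}p_i$. Since $\kappa(E)\subseteq E$, conditioning on $m\subseteq E$ gives
$$q(m)=p^m\,r(m),\qquad r(m)=\Pr_{W\sim\pi}[\kappa(m\cup W)=m].\tag{1}$$
Thus $-\log q(m)=s(m)+\Delta(m)$, where
$$s(m)=\sum_{i\in m}\log\frac1{p_i},\qquad \Delta(m)=\log\frac1{r(m)}\ge0.$$
We call $s(m)$ the *core surprisal*. It can be read off the policy's logits. Let $\mathrm{Piv}(E)=\{i\in E:\kappa(E\setminus\{i\})\ne\kappa(E)\}$.

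**Theorem 4.1 (Core surprisal approximates quotient entropy).**

(i) For every verifier,
$$0\le H(q)-\mathbb E\,s(m)\le\bar k\log\frac{e\mu}{\bar k},\qquad H(q)\le\mathbb E\sum_{i\in\mathrm{Piv}(E)}\frac{h_2(p_i)}{p_i}.$$

(ii) For a non-compensating verifier,
$$0\le H(q)-\mathbb E\,s(m)\le\bar k,$$
and the coefficient of $\bar k$ cannot be reduced.

(iii) For a non-compensating verifier, $\mathbb E[t^{|m|}e^{(1-t)\Delta(m)}]\le1$ for all $t\in(0,1]$. Consequently, for $k\ge1$ and $u>0$,
$$\Pr\big[|m|\le k,\ \Delta(m)\ge(\sqrt k+\sqrt u)^2\big]\le e^{-u}.$$

Parts (ii) and (iii) depend on neither the number of candidate reactions nor the size of the proposals. Part (iii) shows that the approximation holds for individual rollouts, as credit assignment requires.

### 4.2 Unbiased Estimation by Replay

**Replanting a core makes it recur.** Given a core $m$, a *replay* draws a fresh $W\sim\pi$ and succeeds if $\kappa(m\cup W)=m$. Run replays until one succeeds or a cap $U\in\{1,2,\dots,\infty\}$ is reached. If $F$ replays failed, return
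$$\widehat\ell_U=s(m)+\sum_{j=1}^{F}\frac1j.\tag{2}$$
Let $b_U(m)=-\log q(m)-\mathbb E[\widehat\ell_U\mid m]$ be the bias, and let $\mathbf 1_k$ be the indicator of $|m|\le k$.

**Theorem 4.2 (Replay estimation).**

(i) For every verifier, $0\le b_U(m)\le\log(1+e^{\Delta(m)}/U)$. In particular $\widehat\ell_\infty$ is unbiased. Its variance given $m$ is at most $\pi^2/6$.

(ii) For every verifier and $1\le k\le\mu$, the number $\tau$ of uncapped replays satisfies
$$\mathbb E[\tau\mathbf 1_k]\le\Lambda=(e\mu/k)^k.$$

(iii) Let the verifier be non-compensating, and let $k\ge1$ and $\varepsilon\in(0,1]$. If
$$\log U\ge\Big(\sqrt k+\sqrt{\log(16k/\varepsilon^2)}\Big)^2,$$
then $\mathbb E[b_U(m)^2\mathbf 1_k]\le\varepsilon^2$.

### 4.3 Optimizing the Quotient Objective

Let $\Phi$ be the task reward and $\beta>0$. Let the probabilities $p_i(\theta)\in(0,1)$ be differentiable. Define
$$\mathcal J_{\mathrm{quot}}=\mathbb E\,\Phi(E)+\beta H(q),\qquad \mathcal J_{\mathrm{core}}=\mathbb E[\Phi(E)+\beta s(m)].$$

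**Corollary 4.3.** For every verifier,
$$\nabla\mathcal J_{\mathrm{quot}}=\mathbb E\big[(\Phi(E)+\beta\widehat\ell_\infty)\nabla\log\pi_\theta(E)\big].$$
For a non-compensating verifier with cores of size at most $k$, any maximizer of $\mathcal J_{\mathrm{core}}$ over a policy class is within $\beta k$ of the supremum of $\mathcal J_{\mathrm{quot}}$ over that class.

## 5 Main Results

All the lower bounds in this section are realized by FBA networks with a single growth phenotype.

**Replay is optimal at every budget exponent.**

**Theorem 5.1 (Query–accuracy trade-off).** Let $\mu/k\to\infty$ and $\log n=\Lambda^{o(1)}$. For every fixed $\alpha\in(0,1)$,
$$\mathcal E\big(n,k,\mu,\lfloor\Lambda^\alpha\rfloor\big)=\Big(\frac{1-\alpha}{2}+o(1)\Big)\log\Lambda.$$
For fixed $\alpha>1$, the error tends to zero. Both upper bounds are attained by averaging (2) and adding a known constant.

Letting $\alpha\to0$ shows that no method with $\Lambda^{o(1)}$ queries has a better leading constant than the midpoint of the closed-form interval. This includes every kernel statistic of the sampled cores.

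**One nat per edit is close to the limit of efficient estimation.**

**Theorem 5.2 (Non-compensating verifiers).**

(i) Fix $\varepsilon>0$. For every $\mu$, a budget of $O(k^2\log^2(n+1))$ queries gives $\mathcal E^{\mathrm{nc}}\le k/2+\varepsilon$. A budget of $e^{k+o(k)}\log^2(n+1)$ queries gives $\mathcal E^{\mathrm{nc}}\le\varepsilon$.

(ii) There is an absolute constant $C$ such that, for all sufficiently large $T$ and $(\log T)^C\le k\le T$,
$$\mathcal E^{\mathrm{nc}}(k,k,k,T)\ge\frac{k}{(\log T)^C}.$$
The hard instances use additions only.

**Knowing the network does not remove the obstacle.**

**Theorem 5.3 (Computational complexity).** Fix $\varepsilon\in(0,1)$. Given an FBA network with $n$ addition edits and one phenotype, dyadic probabilities $p_i$, and a rational number $\vartheta$, it is NISZK-complete to distinguish
$$H(q)\ge\vartheta+n^{1-\varepsilon}\qquad\text{from}\qquad H(q)\le\vartheta-n^{1-\varepsilon}.$$

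Since $k\le n$, a polynomial-time estimator with error $k^{1-\varepsilon}$ would give $\mathrm{NISZK}=\mathrm{BPP}$. This would imply $\mathrm{SZK}=\mathrm{BPP}$ (Goldreich et al., 1999).

## 6 Case Study

Suppose growth requires filling $k$ gaps. Each gap has $w$ interchangeable reactions, and each reaction is proposed with probability $p$. For a successful proposal, the canonicalizer keeps the last sampled reaction of each gap. As $w\to\infty$, these positions, counted from the end, become independent geometric variables. Hence
$$H(q)\to k\,\frac{h_2(p)}p=k\log\frac1p+k\,\frac{1-p}{p}\log\frac1{1-p}.\tag{3}$$

For $k=4$ and $p=0.01$, the entropy is $22.40$ nats. A group of 32 rollouts contains a collision with probability about $3\times10^{-7}$, and its empirical entropy is at most $3.47$. Theorem 4.1 gives the interval $[18.42,\,22.43]$ with no replays. The median core needs about 40 replays on average for an unbiased estimate.

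## 7 Conclusion

For factorized policies, the cost of quotient entropy is governed by the sizes of proposals and cores, and only logarithmically by the reaction universe. Core surprisal gives a closed-form bonus with a sharp guarantee. Replay corrects it, at the optimal rate for general verifiers.

## A Algorithm Details

One policy update has three steps.

1. Sample proposals $E_1,\dots,E_L$ and compute their cores.
2. Replay each core independently to obtain $\widehat\ell^{(1)},\dots,\widehat\ell^{(L)}$ from (2).
3. Step along $\frac1L\sum_j(\Phi(E_j)+\beta\widehat\ell^{(j)})\nabla\log\pi_\theta(E_j)$.

The objective $\mathcal J_{\mathrm{core}}$ needs no replays. Its gradient is the expectation of $(\Phi(E)+\beta s(m))\nabla\log\pi_\theta(E)+\beta\nabla s(m)$.

## B Theoretical Details

### B.1 Stability and Core Surprisal

**Lemma B.1 (Stability).** For a non-compensating verifier, the canonicalizer makes a single pass through the edits, and
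$$\kappa(E)\subseteq F\subseteq E\quad\Longrightarrow\quad\kappa(F)=\kappa(E).$$

*Proof.* The family $\mathcal U_E=\{C\subseteq E:\sigma(C)=\sigma(E)\}$ is closed upward among subsets of $E$. A deletion that fails once therefore fails at every later stage, so restarts have no effect.

By upward closure, edit $i$ is deleted exactly when some member of $\mathcal U_E$ agrees with the earlier decisions and omits $i$. Thus $\kappa(E)$ has the lexicographically least indicator vector in $\mathcal U_E$.

For $F$ as in the statement, $\sigma(F)=\sigma(E)$, so $\kappa(E)\in\mathcal U_F\subseteq\mathcal U_E$. Hence $\kappa(E)$ is also least in $\mathcal U_F$. ∎

The next inequality is classical. We include its proof for unequal probabilities.

**Lemma B.2 (Power inequality).** Let $t\in(0,1]$, and let $\pi'$ be the policy with probabilities $p_i'=1-(1-p_i)^t$. Every downward closed family $\mathcal D$ satisfies $\pi'(\mathcal D)\ge\pi(\mathcal D)^t$.

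*Proof.* Induct on $n$; the case $n=0$ is trivial. Let $a\ge b$ be the $\pi$-probabilities of $\mathcal D$ given that edit $n$ is absent and present, respectively. Put $x=1-p_n$. By induction,
$$\pi'(\mathcal D)\ge x^ta^t+(1-x^t)b^t=(xa)^t-(xb)^t+b^t.$$
The function $y^t$ is concave and $xb\le b$. Therefore $(xa)^t-(xb)^t\ge(b+x(a-b))^t-b^t$. Finally, $b+x(a-b)=\pi(\mathcal D)$. ∎

*Proof of Theorem 4.1.* (i) We have $H(q)-\mathbb E\,s(m)=\mathbb E\Delta\ge0$. By (1), for every $t>0$,
$$\mathbb E[t^{|m|}e^{\Delta}]=\sum_{m:\,q(m)>0}t^{|m|}p^m\le\prod_i(1+tp_i)\le e^{t\mu}.\tag{4}$$
Jensen's inequality gives $\mathbb E\Delta\le t\mu-\bar k\log t$. Take $t=\bar k/\mu$; the case $\bar k=0$ is trivial.

For the second bound, let $X_i$ indicate $i\in E$. Independence and the chain rule give
$$H(q)=\sum_i\big(H(X_i)-H(X_i\mid m,X_{<i})\big)\le\sum_iI(m;X_i\mid X_{-i}).$$
The $i$th term on the right equals $h_2(p_i)\Pr[\kappa(E\cup\{i\})\ne\kappa(E\setminus\{i\})]$. This event is independent of $X_i$, so its probability is $\Pr[i\in\mathrm{Piv}(E)]/p_i$.

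(ii) Lemma B.1 gives $\mathrm{Piv}(E)=m$. Apply (i) and $h_2(p)/p\le\log(1/p)+1$. For sharpness, the last term of (3) tends to $k$ as $p\to0$.

(iii) By Lemma B.1, the family $\{W:\kappa(m\cup W)=m\}$ is downward closed. Let $q'$ be the core law under $\pi'$. Apply (1) to $\pi'$, and use Lemma B.2 and $p_i'\ge tp_i$:
$$q'(m)\ge t^{|m|}p^mr(m)^t=q(m)\,t^{|m|}e^{(1-t)\Delta(m)}.$$
Summing over the support of $q$ proves the first claim.

Now take $1-t=\lambda=\sqrt u/(\sqrt k+\sqrt u)$. Then $t^{-k}=(1+\sqrt{u/k})^k\le e^{\sqrt{ku}}$, and $\lambda(\sqrt k+\sqrt u)^2=\sqrt{ku}+u$. Hence
$$\mathbb E\Big[\mathbf 1_k\exp\Big(\lambda\big(\Delta-(\sqrt k+\sqrt u)^2\big)\Big)\Big]\le e^{-u}.\tag{5}$$
Markov's inequality gives the tail bound. ∎

### B.2 Replay and the Upper Bounds

*Proof of Theorem 4.2.* (i) Fix $m$ and write $r=r(m)$. For $j\le U$ we have $\Pr[F\ge j]=(1-r)^j$. Also $-\log r=\sum_{j\ge1}(1-r)^j/j$. Since $(1-r)^j\le1/(1+rj)$,
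$$0\le b_U=\sum_{j>U}\frac{(1-r)^j}{j}\le\int_U^\infty\frac{dx}{x(1+rx)}=\log\Big(1+\frac1{rU}\Big).$$
The uncapped harmonic sum is the inverse binomial sampling estimator. Its variance is $\sum_{j\ge1}(1-r)^j/j^2\le\pi^2/6$ (van Opheusden et al., 2020).

(ii) We have $\mathbb E[\tau\mid m]=e^{\Delta}$. Taking $t=k/\mu$ in (4) gives
$$\mathbb E[\mathbf 1_ke^{\Delta}]\le t^{-k}e^{t\mu}=\Lambda.\tag{6}$$

(iii) Put $u=\log(16k/\varepsilon^2)\ge1$ and take $\lambda$ as in (5), so that $\lambda^{-2}\le4k$. For $\gamma\in(0,1]$ and $y\ge0$ we have $\gamma\log(1+y)\le\log(1+y^\gamma)\le y^\gamma$. With $\gamma=\lambda/2$, part (i) gives $b_U^2\le4\lambda^{-2}(e^\Delta/U)^\lambda$. By (5), $\mathbb E[b_U^2\mathbf 1_k]\le16ke^{-u}=\varepsilon^2$. ∎

*Proof of Corollary 4.3.* Since $\sum_m\nabla q(m)=0$,
$$\nabla H(q)=-\sum_m\log q(m)\,\nabla q(m)=\mathbb E[-\log q(m)\,\nabla\log\pi_\theta(E)].$$
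The replays depend on $E$ only through $m$, so Theorem 4.2(i) gives the first claim. The second follows from Theorem 4.1(ii), which gives $\mathcal J_{\mathrm{core}}\le\mathcal J_{\mathrm{quot}}\le\mathcal J_{\mathrm{core}}+\beta k$. ∎

*Proof of the upper bounds in Theorems 5.1 and 5.2.* There are at most $(n+1)^k$ cores in the support, so
$$\Pr[-\log q(m)>k\log(n+1)+u]\le e^{-u}.$$
Combine this with Theorem 4.2(i) and $0\le s(m)\le\widehat\ell_U\le\widehat\ell_\infty$. Each of these three variables then has second moment $O(k^2\log^2(n+1))$. By Chebyshev's inequality, an average over $L=O(k^2\log^2(n+1)/\varepsilon^2)$ rollouts is within $\varepsilon$ of its mean with probability at least $2/3$. It costs at most $L(U+1)$ queries.

For an arbitrary verifier, Jensen's inequality and (6) give $0\le\mathbb E\,b_U\le\log(1+\Lambda/U)$. Adding half of this upper bound to the average leaves error at most
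$$\tfrac12\log(1+\Lambda/U)+\varepsilon.$$
For fixed $\varepsilon$, the hypotheses of Theorem 5.1 give $L=\Lambda^{o(1)}$. We may therefore take $U=\Lambda^{\alpha-o(1)}$, which proves both upper bounds of that theorem.

For a non-compensating verifier, add $k/2$ to the average of $s(m)$ and apply Theorem 4.1(ii). For error $\varepsilon$, average $\widehat\ell_U$ with $U$ from Theorem 4.2(iii), allowing $\varepsilon/2$ each for bias and sampling error. ∎

### B.3 The Lower Bound for Arbitrary Verifiers

**Lemma B.3 (FBA evaluates monotone circuits).** Take a monotone circuit whose inputs indicate which editable reactions are present. There is a network of linear size whose optimal growth is 10 when the circuit outputs 1, and 0 otherwise.

*Proof.* Use a nutrient $X_0$ with uptake at most 10, and one metabolite $X_v$ per node. All reactions are irreversible.

- An input $v$ is the editable reaction $X_0\to X_v$. For a constant input, this reaction is always present or always absent.
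- A gate $v=a\vee b$ has the reactions $X_a\to X_v$ and $X_b\to X_v$.
- A gate $v=a\wedge b$ has the reaction $X_a+X_b\to2X_v$.
- The biomass reaction consumes the output metabolite.

By induction along the circuit, no steady-state flux produces the metabolite of a false node. For a true node, any amount of nutrient can be converted into the same amount of its metabolite. Conservation of mass bounds growth by 10. ∎

**Lemma B.4 (Indistinguishable functions).** Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/4)$. Let $N\to\infty$ and $S=N^{\alpha+o(1)}$. There are random functions $G_0,G_1:[N]\to[N]$ with the following properties.

(i) With probability $1-o(1)$, the output entropy on a uniform input is at least $(1-3\varepsilon)\log N$ for $G_0$ and at most $(\alpha+2\varepsilon)\log N$ for $G_1$.

(ii) Every algorithm that reads at most $S/2$ values distinguishes them with advantage $o(1)$.

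*Proof.* We match moments and Poissonize, following Valiant (2011) and Wu and Yang (2016).

*Matching moments.* Fix an integer $d$ with $\varepsilon(d+1)\ge2$. For polynomials $Q$ of degree at most $d$, Lagrange interpolation gives
$$Q(0)=\sum_{j=0}^dc_jQ(B^j),\qquad c_j=\prod_{i\ne j}\frac{B^i}{B^i-B^j}.$$
As $B\to\infty$, $c_0\to1$ and all other $c_j\to0$. Let $\nu_0,\nu_1$ be the normalized positive and negative parts of $\delta_0-\sum_jc_j\delta_{B^j}$. Their moments agree through order $d$. For a large fixed $B$, we have $\nu_0(0)\ge1-\varepsilon$ and $\nu_1(0)=0$. Scale both supports by $x_0=B^{-d}S^{-1-\varepsilon}$, so that all nonzero support points lie in $[x_0,S^{-1-\varepsilon}]$.

*Construction.* Given $\nu\in\{\nu_0,\nu_1\}$, form a random measure on $[N]$. Start with $\nu(0)$ times the uniform distribution. For each support point $x>0$, add a $\mathrm{Poisson}(\nu(x)/x)$ number of atoms of mass $x$ at independent uniform locations. The total mass $Z$ has mean 1 and variance $\int x\,d\nu=o(1)$. Draw the $N$ function values independently from the normalized measure, arbitrarily if $Z=0$.

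*Property (i).* Under $\nu_1$ there are at most $2/x_0$ atoms with probability $1-o(1)$, which gives the upper bound. Under $\nu_0$, with probability $1-o(1)$, at least $(1-2\varepsilon)N$ inputs take their values from the uniform part, and no value occurs more than $\log N$ times among them. The entropy is then at least $(1-2\varepsilon)\log((1-2\varepsilon)N/\log N)$.

*Property (ii).* The values read at distinct inputs form an independent sample from the normalized measure. A $\mathrm{Poisson}(SZ)$ variable exceeds $S/2$ with probability $1-o(1)$, so it suffices to compare samples of that length.

Group such a sample by originating atom, and treat each draw from the uniform part as its own group. The groups have independent uniform locations, and the sample is in uniformly random order. The numbers of groups of sizes $j=1,2,\dots$ are independent Poisson variables with means
$$\lambda_j(\nu)=\frac{S}{j!}\int e^{-Sx}(Sx)^{j-1}\,d\nu(x).$$
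Expand the exponential. Powers of $Sx$ up to $d$ have equal integrals under $\nu_0$ and $\nu_1$, and every higher power lies in $[0,S^{-2}]$. The total variation distance between the samples is therefore at most
$$\sum_j|\lambda_j(\nu_0)-\lambda_j(\nu_1)|\le e^2/S.\qquad∎$$

*Proof of the lower bound in Theorem 5.1.* Let $a$ be the largest integer with $3a2^a\le\mu/k$. Put $w=2^a$, $\ell=ak$ and $N=2^\ell=w^k$. Then $\log N=(1-o(1))\log\Lambda$.

*The instance.* Take $\ell$ removal edits, each of probability $1/2$. Take $k$ blocks of addition edits, each edit of probability 1. The first block consists of the pairs $(j,y)$ with *level* $j\in\{0,\dots,\ell\}$ and $y\in[w]$, listed by decreasing level. Each other block is a copy of $[w]$. There are at most $3akw\le\mu$ edits in total.

Fix a function $G:2^{[\ell]}\to[w]^k$. For a set $D$ of removals with $G(D)=(y_1,\dots,y_k)$, let $\Gamma(D)$ consist of $(|D|,y_1)$ from the first block and $y_i$ from block $i$ for each $i\ge2$. For a set $A$ of additions, declare growth at $(A,D)$ exactly when $A$ meets every block and
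$$A\text{ contains an edit of level greater than }|D|,\quad\text{or}\quad A\supseteq\Gamma(D).$$
Growth is increasing in $A$. It also forces $A$ to contain an edit of level at least $|D|$, so it persists when $D$ shrinks. Thus growth is increasing in the set of present reactions, and Lemma B.3 realizes it by FBA.

*Its cores.* On a proposal, the canonicalizer first deletes all edits of level greater than $|D|$. It then reduces the additions to $\Gamma(D)$. Finally it discards all the removals. No further addition can be deleted, since each block has only one left. The core is $\Gamma(D)$, which has size $k$, and
$$H(G(D))\le H(q)\le H(G(D))+\log(\ell+1).$$

*Simulation.* Evaluating the verifier at $(A,D)$ requires only $G(D)$. Canonicalizing any set passes through at most $\ell+1$ removal sets and tests their one-element deletions. One query can therefore be answered from $(\ell+1)^2$ values of $G$.

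Apply Lemma B.4 with $S=2T(\ell+1)^2=N^{\alpha+o(1)}$, where $T=\lfloor\Lambda^\alpha\rfloor$. The two resulting distributions on verifiers cannot be distinguished with advantage more than $o(1)$. Their entropies are, with high probability, separated by a fixed interval of length $(1-\alpha-5\varepsilon-o(1))\log N$. An estimator with error less than half this length would have advantage $1/3-o(1)$. Let $\varepsilon\to0$. ∎

### B.4 Hidden Computation by Greedy Deletion

The previous construction uses removals that select the core and then disappear. Lemma B.1 rules this out without compensation. We instead store hidden information in *absent* edits.

**Notation and setup.** A *test program* on a set $X$ of data edits is a sequence of $Q$ tests. Test $j$ evaluates an increasing Boolean function $\phi_{j,a}$ on the sampled set $Y\subseteq X$. Here $a\in\{0,1\}^{j-1}$ lists the earlier answers. The *transcript* is the list of all answers.

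**Lemma B.5 (Deletion runs test programs).** Add $2Q$ marker edits of probability 1. There is an increasing Boolean verifier $f$ that equals 1 on every proposal and whose core consists of:

- one marker per test, recording its answer;
- an inclusion-minimal subset of $Y$ on which all tests with answer 1 still hold.

*Proof.* Order the edits as $z_{1,0},z_{1,1},\dots,z_{Q,0},z_{Q,1}$, followed by $X$. Let $\Phi_j$ be an increasing function of the data edits and the markers of tests before $j$. Require it to equal $\phi_{j,a}$ whenever those markers are exactly $z_{1,a_1},\dots,z_{j-1,a_{j-1}}$. One choice is $\bigvee_a(\phi_{j,a}\wedge\bigwedge_{i<j}z_{i,a_i})$. Set
$$f=\bigwedge_{j=1}^Q\big(z_{j,0}\vee(z_{j,1}\wedge\Phi_j)\big).\tag{7}$$

Suppose the pass has reached $z_{j,0}$ and has recorded the earlier answers correctly. Earlier clauses do not involve the markers of test $j$. Each later clause holds through its own zero marker. So $z_{j,0}$ is deleted exactly when test $j$ has answer 1, and $z_{j,1}$ is then deleted exactly when the answer is 0.

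After all markers are processed, $f$ reduces to the conjunction of the tests with answer 1. The rest of the pass finds a minimal subset satisfying that conjunction. ∎

**Circuit size.** Suppose test $j$ is the conjunction of a set $X_{j,a}\subseteq X$ that is computable from $a$ in polynomial time. Take a circuit for the predicate $i\notin X_{j,a}$, push its negations to the inputs, and replace literals by markers. This gives a monotone circuit $\Psi_{j,i}$ of polynomial size. We may then use $\Phi_j=\bigwedge_{i\in X}(\mathbf 1[i\in Y]\vee\Psi_{j,i})$. For a test that is a disjunction of such conjunctions, we use the disjunction of these circuits.

**Proposition B.6 (Hidden evaluation).** Let $x$ be a uniform bit string with $J\ge0$ designated disjoint blocks $x^1,\dots,x^J$. Given sets $A_1,\dots,A_J$, put $b_i=\mathbf 1[x^i\in A_i]$. Let $g(x,b)$ be a circuit with $V$ nodes, including inputs, and with fan-in and fan-out at most two. Assume that its output includes $x^i$ whenever $b_i=1$.

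Then there is an addition-only instance with $V^{O(1)}$ edits and dyadic probabilities, in which every proposal grows, such that
$$\big|H(q)-H(b,g(x,b))-c\big|\le0.1.$$
The policy and the constant $c$ are efficiently computable and do not depend on the sets $A_i$. The verifier depends on each $A_i$ only through one disjunction, over $y\in A_i$, of known functions. If $J=0$, the network is constructible in polynomial time.

*Proof.* Let $\omega\le2V$ be the number of wires. Put $t=\lceil\log_2(100V^2)\rceil$, $\Sigma=\{0,1\}^{4t+1}$ and $R=|\Sigma|$. Let $\delta$ be the largest power of two not exceeding $(1000V^2R^2)^{-1}$, and put $M=\delta^{-2}$.

*Step 1: registers.* A *register* is a set of $R$ data edits indexed by $\Sigma$, each absent with probability $\delta$. Give each node $M$ registers. The program begins by testing whether each register is full. These answers, denoted $\mathsf P$, have entropy $VMh_2((1-\delta)^R)$.

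A node's *active* register is its first non-full register, or its first register if all are full. All later tests involve only active registers.

Let $\mathcal C$ be the event that each active register has exactly one absent edit. A node has only full registers with probability at most $e^{-\delta M}\le\delta$. A non-full register has a second absent edit with probability at most $R\delta$. Hence
$$\eta:=\Pr[\mathcal C^c]\le2VR\delta\le\frac1{500VR}.$$
On $\mathcal C$, let $\xi_v\in\Sigma$ index the absent edit of node $v$. Given $\mathsf P$ and $\mathcal C$, these symbols are independent and uniform.

For $\Sigma'\subseteq\Sigma$, consider the conjunction of all edits of $v$'s active register whose indices lie outside $\Sigma'$. On $\mathcal C$, it holds exactly when $\xi_v\in\Sigma'$. One conjunction can therefore test any event of the form
$$\xi_v\in\Sigma_v\quad\text{for every node }v.\tag{8}$$
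In particular, a node can announce any bit computed from its symbol and the earlier answers.

Split each symbol into one input bit and $t$ bits for each of the at most four incident wires. The input bits of the nodes representing $x$ define $x$.

*Step 2: the program.* The remaining tests come in three phases.

1. **Block tests.** For each $i$, test the disjunction over $y\in A_i$ of the events $x^i=y$. Each of these events has the form (8). The answer is $b_i$.
2. **Key agreement.** Each wire has $t$ pairs of bits, with one bit of each pair held by each endpoint. For each pair, test whether it is $(0,1)$ and whether it is $(1,0)$. If both answers are 0, the bits are equal. The common bit of the first such pair is the wire's key. If there is no such pair, the key is 0.
3. **Evaluation.** Visit the nodes in topological order. Each node decrypts its incoming messages and computes its value; the nodes representing $b$ read their values from the transcript. For each outgoing wire, the node announces its value XOR the wire's key. Output nodes also announce their values.

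Apply Lemmas B.5 and B.3 to this program. The claims about size, constructibility and dependence on $A_i$ follow from the construction and the paragraph on circuit size.

*Step 3: entropy on $\mathcal C$.* The core determines the transcript. On $\mathcal C$ the converse also holds. A positive conjunction test forces all of its edits into the core. A positive block test has exactly one satisfied conjunction, the one for $x^i$, and $x^i$ is then part of the output. The data part of the core is the union of these conjunctions, which the transcript determines.

Condition on $\mathsf P$ and $\mathcal C$. Each key-agreement pair has three outcomes, with probabilities $\frac14,\frac14,\frac12$. The phase 2 transcript $\mathsf K$ therefore has entropy $\frac32\omega t\log2$, and it is independent of $x$.

With probability at least $1-\omega2^{-t}$, every wire has an equal pair. Given such a $\mathsf K$, the keys are independent uniform bits, independent of $x$. The same is then true of the encrypted messages. So phases 1 and 3 have conditional entropy exactly
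$$\omega\log2+H(b,g(x,b)).$$
For any other $\mathsf K$, both this number and the true conditional entropy lie in $[0,3V\log2]$. Consequently,
$$\Big|H(m\mid\mathsf P,\mathcal C)-\big(\tfrac32t+1\big)\omega\log2-H(b,g(x,b))\Big|\le6V^22^{-t}\log2<0.05.$$

*Step 4: removing the conditioning.* Given $\mathsf P$, the core is a function of the $VR$ bits of the active registers, whether or not $\mathcal C$ occurs. Indeed, full registers are kept, and inactive non-full registers are deleted. Thus both $H(m\mid\mathsf P,\mathcal C)$ and $H(m\mid\mathsf P,\mathcal C^c)$ lie in $[0,VR\log2]$. Conditioning on the indicator of $\mathcal C$ changes entropy by at most $h_2(\eta)$, so
$$|H(m\mid\mathsf P)-H(m\mid\mathsf P,\mathcal C)|\le\eta VR\log2+h_2(\eta)<0.02.$$
Since $H(q)=H(\mathsf P)+H(m\mid\mathsf P)$, the proposition holds with
$$c=VMh_2\big((1-\delta)^R\big)+\big(\tfrac32t+1\big)\omega\log2.\qquad∎$$

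### B.5 Lower Bounds without Compensation

**Amplification.** Take $K$ copies of an instance from Proposition B.6 on disjoint edit sets, and require all their verifiers to hold. Every proposal satisfies every copy, so deletion acts separately on each copy. The resulting entropy is $KH(q)$.

*Proof of Theorem 5.3.* Goldreich et al. (1999) show that the following problem is NISZK-complete. Given a circuit $g$ and an integer $a$, decide whether the output of $g$ on a uniform input has entropy at least $a+1$ bits or at most $a-1$ bits.

For hardness, convert $g$ to fan-in and fan-out two, and apply Proposition B.6 with $J=0$. Let $n_0$ be the number of edits. Take $K=\lceil(2n_0)^{1/\varepsilon}\rceil$ copies, so that $n=Kn_0$ satisfies $n^{1-\varepsilon}\le K/2$. Choose a rational $\vartheta$ within $0.05K$ of $K(c+a\log2)$. In the two cases, the entropy is above or below $\vartheta$ by at least $(\log2-0.15)K>K/2$.

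For membership, the probabilities are dyadic and linear programming takes polynomial time. So $q$ is sampled exactly by a circuit of polynomial size. The entropy of two independent samples differs from $2\vartheta/\log2$ bits by more than 2 bits, in the promised direction. Rounding this threshold to an integer within distance 1 gives an instance of the complete problem. ∎

*Proof of Theorem 5.2(ii).* Put $\ell=\lceil7\log_2T\rceil$ and $J=5\ell$. Let $x$ consist of $J$ blocks in $\mathbb F_2^\ell$. Define $g(x,b)$ to output $x^i$ when $b_i=1$, and $x^i\oplus x^{i_0}$ when $b_i=0$. Here $i_0$ is the first index with $b_{i_0}=0$. This circuit has size polynomial in $\ell$.

Consider two distributions of the sets $A_i$.

- **Random case.** The $A_i$ are independent uniformly random subsets of $\mathbb F_2^\ell$.
- **Periodic case.** Draw $z\ne0$ uniformly. The $A_i$ are independent uniformly random unions of cosets of $\{0,z\}$.

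*The entropies differ.* Let $N_x$ count the inputs that give the same pair $(b,g)$ as $x$. Then
$$H(b,g)=J\ell\log2-\mathbb E_x\log N_x.$$
These inputs are obtained by shifting all blocks with $b_i=0$ by one common vector $y$, subject to each shifted block remaining outside $A_i$.

In the random case, fix $y\ne0$. Block $i$ rules out $y$ if $x^i\notin A_i$ and $x^i\oplus y\in A_i$. These events are independent and each has probability $1/4$. Therefore
$$\mathbb E_{A,x}\log N_x\le\mathbb E_{A,x}(N_x-1)\le2^\ell(3/4)^{5\ell}\le2^{-\ell}.$$
In the periodic case, the shift $z$ is always allowed. Hence $N_x\ge2$ unless every $b_i=1$, an event of probability $2^{-J}$.

By Markov's inequality, with probability $1-o(1)$ over the sets, $\mathbb E_x\log N_x$ is at most $0.01$ in the random case and at least $0.68$ in the periodic case. Proposition B.6 then separates the two quotient entropies by a fixed interval of length $0.47$.

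The instance has $n_0=\ell^{O(1)}$ edits. Choose $C$ so that $n_0\le(\log T)^C/10$ for large $T$. Take $K=\lfloor k/n_0\rfloor\ge5k/(\log T)^C$ copies, all using the same sets $A_i$. The combined instance has at most $k$ edits. An estimate with error at most $k/(\log T)^C\le0.2K$ decides between the two cases.

*The cases are indistinguishable.* By Lemma B.1, a query needs at most $k+1$ verifier evaluations. Each evaluation needs at most $k$ disjunctions over the sets $A_i$. To evaluate one, scan the $y$ whose known function equals 1, and stop at the first member of $A_i$. Since $k\le T$, there are at most $2T^3$ scans.

In the random case, each newly read membership bit is fair and independent of the past, and each scan reads at most one new 1. The expected number of distinct bits read is therefore at most $4T^3$. Abort the simulation if it needs more than $400T^3$ bits. In the random case this has probability at most $0.01$.

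The two cases can be coupled until two bits read from the same $A_i$ have positions differing by $z$. In the random case the positions are independent of $z$. The coupling thus fails with probability at most
$$\binom{400T^3}{2}\Big/(2^\ell-1)=o(1).$$

Now accept if the simulation does not abort and the estimate indicates the random case. An estimator with the stated accuracy would be accepted with probability at least $2/3-0.01-o(1)$ in the random case, and at most $1/3+o(1)$ in the periodic case. This contradicts the coupling. ∎

## C Limitations and Future Work

**Limitations.** The results concern factorized policies and deterministic verifiers. The one-nat bound requires non-compensation; general bidirectional repair is covered by Theorems 4.1(i), 4.2(i)–(ii) and 5.1. The lower bounds are worst-case statements about synthetic networks, and the exponent $C$ is large. We report no training experiments, and an unbiased gradient does not guarantee convergence to a global optimum.

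**Future work.** For non-compensating verifiers with polynomially many edits, the number of queries needed for constant error lies between $\exp(k^{\Omega(1)})$ and $e^{k+o(k)}$. The correct exponent is open. It would also be useful to measure how often $\mathrm{Piv}(E)$ exceeds the core in real bidirectional repairs. By Theorem 4.1(i), those extra edits bound how far such repairs can depart from the one-nat guarantee.
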